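# Exact Non-Geometric Convergence Profiles for Component-wise Independence Samplers

Claude

*Autonomous unpublished manuscript*

## 1. Introduction.

In high-dimensional Markov chain Monte Carlo, independence proposals are usually applied to one coordinate at a time, inside a Gibbs sampler. If the proposal tails are too light, then the weights (the ratios of target to proposal density) are unbounded, and these updates are not geometrically ergodic. In this paper, we ask how many iterations such a sampler needs when there are $d$ dependent coordinates.

For a single independence sampler with unbounded weights, Roberts and Rosenthal (2011) obtained upper and lower bounds on the convergence time which match closely in their examples. Their argument uses a monotone coupling, which is not available for dependent coordinates in general. They also noted that their bounds require expectations under the target, which may be out of reach in complicated problems.

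We show that for a class of dependent targets the question has an asymptotically exact answer, and that *only one-dimensional marginals enter it*. We consider the random-scan sampler, started from a point whose weights are bounded away from zero and infinity. We assume that:

- the total influence of the current state on each full conditional, and on each proposal, is bounded;
- the exact Gibbs sampler satisfies a dimension-free entropy inequality, also after certain conditionings;
- the weights are uniformly tight, with tails of polynomial type.

The constants in the first two assumptions need not be small. Let $\Pi$ be the target, and let $w_i$ be the ratio of its $i^{\rm th}$ marginal density to the average $i^{\rm th}$ proposal density. Our main result (Theorem 9) is that, as $d\to\infty$, the law of the chain after $n=td$ iterations is within $o(1)$ in total variation of the distribution proportional to

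$$\prod_{i=1}^d\big(1-e^{-t/w_i(x_i)}\big)\,\Pi(dx).$$

This holds at the times $t$ described in (A4) below. Moreover, the distance to stationarity is asymptotically the same as if the coordinates of the target were independent.

When the weight tails are regularly varying with index $-r$, we obtain the whole limiting convergence curve (Corollary 10). It is an explicit functional of a Poisson process, it depends only on $r$, and there is no cutoff. We also give non-asymptotic bounds which need no assumption on the weight tails (Theorem 4).

As an illustration, take standard exponential marginals coupled by any of the Ising-type interactions of Section 5. With Exponential(2) proposals, the time to get within 0.01 of stationarity is between $47\,d^2$ and $50\,d^2$ iterations for all large $d$. With Exponential(5) proposals, it is between $12{,}000{,}000\,d^5$ and $13{,}300{,}000\,d^5$ iterations. These numbers do not depend on the interaction.

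The ordinary independence sampler is by now well understood, see Liu (1996), Smith and Tierney (1996) and Deligiannidis et al. (2024), and in high dimensions Brown (2026). For component-wise versions, Johnson et al. (2013) give conditions for uniform ergodicity, and Lee and Neal (2018) study product targets with bounded weights. Ascolani, Roberts and Zanella (2024) and Ascolani, Lavenant and Zanella (2024) compare Metropolis-within-Gibbs samplers with the Gibbs sampler, in conductance and in entropy respectively. For independence proposals, their constant-factor comparisons need bounded weights. Weak Poincaré inequalities (Andrieu et al., 2022; Gao et al., 2026) allow unbounded weights. However, at polynomial rates they cost a power of the initial density ratio, which is typically exponential in $d$. None of these works identifies the leading constant or the convergence curve for a dependent target with unbounded weights.

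Sharp results for geometrically ergodic product chains and spin systems include Barrera et al. (2006) and Lubetzky and Sly (2013). In the latter, the convergence time depends on the interaction through the spectral gap, in contrast to our result. Our use of entropy production to prove local equilibrium follows an idea of Guo et al. (1988).

## 2. Preliminaries.

Let $\mathcal X=\mathcal X_1\times\cdots\times\mathcal X_d$ be a product of standard Borel spaces with $\sigma$-finite reference measures, written $dy$. Let $\Pi$ have a positive density $\pi$, with full conditional densities $\pi(y\,|\,x_{-i})$. Let $\Pi_i$ be its marginals, with densities $\pi_i$, and put $\hat\Pi=\Pi_1\times\cdots\times\Pi_d$. Throughout, $Z\sim\Pi$ and $\hat Z\sim\hat\Pi$. We write $x^{i,y}$ for $x$ with its $i^{\rm th}$ coordinate replaced by $y$.

At each iteration, the sampler chooses $i$ uniformly and proposes $y$ from a positive density $q_i(y\,|\,x)$. It moves to $x^{i,y}$ with the Metropolis–Hastings probability. Call this update $P_i$, so the kernel is $P=d^{-1}\sum_iP_i$. The main case is that $q_i$ does not depend on $x$, but we allow the bounded dependence in (A1) below. Define

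$$q_i(y)=\mathbf E\,q_i(y\,|\,Z),\qquad Q_i(dy)=q_i(y)\,dy,\qquad w_i=\pi_i/q_i,$$

$$p_i(s)=\Pi_i\{w_i>s\},\qquad p(s)=\max_ip_i(s),\qquad N(s)=\sum_ip_i(s).$$

Note that $Q_i\{w_i>s\}\le p_i(s)/s$. We write $\|\cdot\|$ for total variation distance, $\|\cdot\|_1$ for the $L^1(\Pi)$ norm, and $D(\cdot\|\cdot)$ for relative entropy. The *$\epsilon$-convergence time* is the first $n$ with $\|P^n(x^0,\cdot)-\Pi\|<\epsilon$, where $x^0$ is the starting point.

**(A1)** *There is a symmetric non-negative matrix $(J_{ij})$, with row sums at most $J$, such that whenever $x$ and $x'$ differ only in coordinate $j$, for all $i$ and $y$,*

$$\pi(y\,|\,x_{-i})\le e^{J_{ij}}\pi(y\,|\,x'_{-i}),\qquad q_i(y\,|\,x)\le e^{J_{ij}}q_i(y\,|\,x').$$

Put $B=e^J$, $b=2B^3$ and $\kappa=4B^4$. Fix $s_0\ge2B^2$ with $p(s_0)\le1/2$. We always assume that the starting point satisfies

$$1/s_0\le w_i(x_i^0)\le s_0\qquad\text{for all }i. \tag{1}$$

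A distribution $R$ on $\mathcal X$ satisfies *approximate tensorisation* with constant $C\ge1$ if, whenever the left side is finite,

$$D(\mu\|R)\le C\sum_i\mathbf E_\mu\,D\big(\mu(\cdot\,|\,x_{-i})\,\|\,R(\cdot\,|\,x_{-i})\big).$$

This is the standard route to $O(d\log d)$ convergence of the Gibbs sampler, see e.g. Caputo et al. (2015) and Chen et al. (2021).

**(A2)** *Approximate tensorisation with constant $C$ holds for $\Pi$. It also holds for every distribution obtained from $\Pi$ by fixing some coordinates and conditioning all the others on $\{w_i\le s\}$, for any $s\ge s_0$.*

Taking $d\mu/dR=1+\epsilon f$ with $\epsilon\to0$ shows that these distributions satisfy the Poincaré inequality

$$\mathrm{Var}_R f\le C\sum_i\mathbf E_R\,\mathrm{Var}_R(f\,|\,x_{-i})\le\frac C4\sum_i(\mathrm{osc}_if)^2 \tag{2}$$

for bounded $f$. Here $\mathrm{osc}_if$ is the largest change in $f$ caused by changing coordinate $i$.

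We say coordinate $i$ is *trapped at level $s$* if $w_i(x_i)>s$. The *trap configuration* $T=T^s(x)$ has $T_i=x_i$ if $i$ is trapped, and $T_i=*$ otherwise. We write $S=S^s(x)$ for the set of trapped coordinates, and $\mu^T$ for the law of $T$ under $\mu$. Thus (A2) applies to every $\Pi(\cdot\,|\,T^s)$ with $s\ge s_0$.

Finally, write $\pi(y\,|\,x_{-i})=\pi_i(y)h_i(y,x)$ and $q_i(y\,|\,x)=q_i(y)g_i(y,x)$. By (A1), $h_i$ and $g_i$ take values in $[1/B,B]$, and $\mathbf E\,h_i(y,Z)=\mathbf E\,g_i(y,Z)=1$. In particular, $\Pi(w_i\le s\,|\,x_{-i})\ge1/(2B)$ for $s\ge s_0$. The density of an accepted move of $P_i$ is

$$k_i(x,y)=\pi(y\,|\,x_{-i})\,\min\left\{\frac{g_i(y,x)}{w_i(y)h_i(y,x)},\ \frac{g_i(x_i,x^{i,y})}{w_i(x_i)h_i(x_i,x)}\right\}, \tag{3}$$

where the first term in the minimum gives exactly $q_i(y\,|\,x)$. Hence

$$\frac{\pi(y\,|\,x_{-i})}{B^2\max(w_i(x_i),w_i(y))}\le k_i(x,y)\le\min\left\{Bq_i(y),\ \frac{B^2\pi(y\,|\,x_{-i})}{w_i(x_i)}\right\}. \tag{4}$$

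So the acceptance probability of $P_i$ at $x$ is at most $B^2/w_i(x_i)$. It is at least $a_i(x_i)$, where $a_i=1/(b\max(w_i,s_0))$.

## 3. Entropy Bounds.

In this section we assume (A1), (A2) and (1). Fix $\delta\in(0,1/2]$, and let $m_0=\lceil bs_0d\log(d/\delta)\rceil$. Let $E$ be the event that every coordinate has accepted a proposal by time $m_0$. For $m\ge m_0$ put

$$\mu_m=\mathcal L(X_m\,|\,E),\qquad H_m=D(\mu_m\|\Pi).$$

Then $\mu_{m+1}=\mu_mP$, so $H_m$ is non-increasing. Since $\mathbf P(E^c)\le d\,e^{-m_0/(bs_0d)}\le\delta$, we have $\|\mu_m-P^m(x^0,\cdot)\|\le\delta$.

Our first lemma says that the traps are never much more heavily occupied than in stationarity, however far the rest of the chain is from equilibrium.

**Lemma 1.** *For all $m\ge m_0$ and all non-empty $I\subseteq\{1,\dots,d\}$,*

$$\mu_m(x_I\in dy)\le\prod_{i\in I}\kappa\max\big(1,\,s_0/w_i(y_i)\big)\,\Pi_i(dy_i). \tag{5}$$

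*Also $H_{m_0}\le Am_0$, where $A$ depends only on $J$ and $s_0$.*

**Proof.** Let $\rho_{I,m}(dy)$ be the probability that $X_{m,I}\in dy$ and that every coordinate in $I$ has accepted a proposal by time $m$. Put $\rho_{\emptyset,m}=1$. Splitting according to whether a coordinate in $I$ accepts at the next step, (4) gives

$$\rho_{I,m+1}(dy)\le\Big(1-\frac1d\sum_{i\in I}a_i(y_i)\Big)\rho_{I,m}(dy)+\frac Bd\sum_{i\in I}Q_i(dy_i)\,\rho_{I\setminus i,m}(dy_{I\setminus i}).$$

The product measures $\prod_{i\in I}(B/a_i)Q_i$ satisfy this recursion with equality, and $\rho_{I,0}=0$ for $I\ne\emptyset$. By induction they dominate $\rho_{I,m}$ for all $m$. Now $(B/a_i)Q_i=2B^4\max(1,s_0/w_i)\Pi_i$ and $\mathbf P(E)\ge1/2$, so (5) follows.

Since $\Pi\ge B^{-d}\hat\Pi$, applying (5) to all the coordinates gives

$$H_{m_0}\le d\log(\kappa B)+\mathbf E_{\mu_{m_0}}\sum_i\log^+(s_0/w_i).$$

By (4), an update of coordinate $i$ reduces $w_i$ by a factor greater than $e^v$ with probability at most $B^3e^{-v}$. So each iteration increases the last sum by at most $1+3J$ in expectation. It starts at no more than $2d\log s_0$, and conditioning on $E$ at most doubles its mean. Since $m_0\ge d$, the result follows. ∎

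For $s\ge s_0$ and $T=T^s$, the chain rule gives $H_m=D(\mu_m^T\|\Pi^T)+H_m(s)$, where

$$H_m(s)=\mathbf E_{\mu_m}D\big(\mu_m(\cdot\,|\,T)\,\|\,\Pi(\cdot\,|\,T)\big).$$

We bound the two parts separately.

**Lemma 2.** *For $s\ge s_0$ and $m\ge m_0$, $\ D(\mu_m^T\|\Pi^T)\le8B^7N(s)$.*

**Proof.** A conditional distribution of $Z_i$ given information about the other coordinates is an average of full conditionals. So its density is at least $\pi_i/B$, and it gives $\{w_i\le s\}$ probability at least $(1+2B^2p_i(s))^{-1}$.

Reveal first the coordinates in $S$, and then the events $\{w_i\le s\}$ for $i\notin S$. This shows that the configuration with trapped set $S$ and values $y$ has $\Pi^T$-measure at least $B^{-|S|}e^{-2B^2N(s)}\prod_{i\in S}\Pi_i(dy_i)$. By (5), therefore,

$$\log\frac{d\mu_m^T}{d\Pi^T}\le|S|\log(\kappa B)+2B^2N(s).$$

Also $\mathbf E_{\mu_m}|S|\le\kappa N(s)$, and $\kappa\log(\kappa B)+2B^2\le8B^7$. ∎

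**Lemma 3.** *For $s\ge s_0$ and $m\ge m_0$, $\ H_m(s)\le bCsd\,(H_m-H_{m+1})$.*

**Proof.** Let $\Gamma_i$ resample coordinate $i$ from $\Pi(\cdot\,|\,x_{-i},T_i)$, so that it does nothing if $i$ is trapped. Let $\alpha=1/(bs)$. We claim that $P_i\ge\alpha\Gamma_i$. If $i$ is not trapped, this follows from the lower bound in (4). If $i$ is trapped, then $P_i$ rejects with probability at least $1-B^2/s\ge1/2\ge\alpha$.

Hence $P_i=\alpha\Gamma_i+(1-\alpha)R_i$, where $R_i$ is a Markov kernel preserving $\Pi$. Relative entropy is convex and does not increase under $R_i$, so

$$H_m-H_{m+1}\ge\frac\alpha d\sum_i\big[H_m-D(\mu_m\Gamma_i\|\Pi)\big].$$

The $i^{\rm th}$ bracket equals $\mathbf E_{\mu_m}D(\mu_m(\cdot\,|\,x_{-i},T)\,\|\,\Pi(\cdot\,|\,x_{-i},T))$. By (A2), applied for each value of $T$, the sum is at least $H_m(s)/C$. ∎

Let $s^*(v)=\min\{s\ge s_0:N(s)\le v\}$. Lemmas 2 and 3 give

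$$H_{m+l}\le8B^7N(s)+e^{-l/(bCsd)}H_m.$$

Thus the entropy falls from at most $2v$ to at most $v$ within $3bCd\,s^*(v/16B^7)$ iterations. Repeating this, we find that

$$H_m\le v\qquad\text{whenever}\qquad m\ge m_0+3bCd\sum_{k\ge0:\ 2^kv<H_{m_0}}s^*\big(2^kv/16B^7\big). \tag{6}$$

**Theorem 4.** *Assume (A1), (A2) and (1).*

*(a) There is $A$, depending only on $J$, $C$ and $s_0$, such that for all $\epsilon\in(0,1)$, with $K=\lceil\log_2(d/\epsilon^2)\rceil$,*

$$\|P^n(x^0,\cdot)-\Pi\|\le\epsilon\qquad\text{whenever}\qquad n\ge Ad\sum_{k=0}^Ks^*(2^k\epsilon^2/A).$$

*(b) For all $n$ and all $s\ge s_0$, $\ \|P^n(x^0,\cdot)-\Pi\|\ge1-e^{-N(s)/B}-nBN(s)/(ds)$.*

**Proof.** For (a), take $\delta=\epsilon/2$ and $v=\epsilon^2/2$ in (6), and use Pinsker's inequality. By Lemma 1, both $m_0/d$ and the number of terms in (6) are at most a constant times $K+1$. Since $s^*$ is non-increasing and at least 1, both $m_0$ and the terms with $k>K$ can be absorbed into $A$.

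Part (b) follows the argument of Roberts and Rosenthal (2011, Theorem 8). Under $\Pi$, no coordinate is trapped with probability at most $\prod_i(1-p_i(s)/B)$. The chain starts with no trapped coordinates, and each iteration proposes one with probability at most $BN(s)/(ds)$. ∎

## 4. Decoupling.

We next show that rare traps carry almost no information about the local environment of a given coordinate. The bound does not depend on how many traps there are.

**Lemma 5.** *Assume (A1) and (A2), and let $s\ge s_0$. Let $\phi$ be bounded, with $\mathrm{osc}_j\phi\le\delta_j$ and $|\delta|^2=\sum_j\delta_j^2$. Then*

$$\mathrm{Var}\big(\mathbf E[\phi(Z)\,|\,T^s]\big)\le2CB^2(1+CB^3J)^2\,|\delta|^2\,p(s).$$

**Proof.** Write $\mathbf E_T$ for expectation under $\Pi(\cdot\,|\,T)$, and put $\Phi(T)=\mathbf E_T\phi$. Fix $T$. For each untrapped $j$ with $p_j(s)>0$, fix a value $y_j$ with $w_j(y_j)>s$, and let $\Delta_j=\Phi(T_{-j},y_j)-\Phi(T)$.

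Changing $T_j$ from $*$ to $y_j$ multiplies the conditional density of $Z_{-j}$ by $\chi_j/\mathbf E_T\chi_j$, where

$$\chi_j(x)=\frac{h_j(y_j,x)}{\Pi(w_j\le s\,|\,x_{-j})}\in[1/B,\,2B^2].$$

Therefore $|\Delta_j|\le\delta_j+B\,|\mathrm{Cov}_T(\phi,\chi_j)|$.

By (A1), $\mathrm{osc}_k\chi_j\le4B^2J_{jk}$. The matrix $(J_{jk})$ has operator norm at most $J$. So for any unit vector $(c_j)$, (2) gives $\mathrm{Var}_T(\sum_jc_j\chi_j)\le4CB^4J^2$. It also gives $\mathrm{Var}_T\phi\le C|\delta|^2/4$. By Cauchy–Schwarz and maximising over $(c_j)$, we get $\sum_j\mathrm{Cov}_T(\phi,\chi_j)^2\le(CB^2J|\delta|)^2$. Hence

$$\sum_j\Delta_j^2\le(1+CB^3J)^2|\delta|^2. \tag{7}$$

Let $U_j(T_{-j})$ be the average of $(\Phi(T_{-j},y)-\Phi(T_{-j},*))^2$ over $y\sim\Pi_j(\cdot\,|\,w_j>s)$, or zero if $p_j(s)=0$. Then $\mathrm{Var}(\Phi\,|\,x_{-j})\le Bp_j(s)U_j$. Since $\Pi(T_j=*\,|\,x_{-j})\ge1/(2B)$, we have $\mathbf EU_j\le2B\,\mathbf E[U_j\mathbf 1_{T_j=*}]$. The first inequality in (2), applied under $\Pi$, now gives

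$$\mathrm{Var}\,\Phi\le2CB^2p(s)\,\mathbf E\sum_jU_j\mathbf 1_{T_j=*}.$$

Averaging (7) over the $y_j$ bounds the last sum, and completes the proof. ∎

We apply this with $\phi=h_i(y,\cdot)$ or $\phi=g_i(y,\cdot)$, for which we may take $\delta_j=BJ_{ij}$. We obtain

$$\mathbf E\,\big|\,\mathbf E[\phi(Z)\,|\,T^s]-1\big|\le e(s):=A\sqrt{p(s)}, \tag{8}$$

with $A$ depending only on $J$ and $C$. By Jensen's inequality, (8) also holds with $T^s_{-i}$ in place of $T^s$.

For the rest of this section we consider a sequence of samplers, with $d\to\infty$. They satisfy (A1), (A2) and (1), with $J$, $C$ and $s_0$ not depending on $d$. We run each for $n=n_d$ iterations, put $t=n/d$, and assume:

**(A3)** *$\ \sup_dp(s)\to0$ as $s\to\infty$.*

**(A4)** *$\ t/\log d\to\infty$, and there are constants $L,\rho>0$ with $N(s)\le L(t/s)^\rho$ for all $1\le s\le t$.*

Condition (A4) says that on average only boundedly many coordinates have weight above $t$, and that this number grows at most polynomially as the level is lowered. We take $\delta=1/d$, so that $m_0=O(d\log d)=o(n)$. The letter $A$ denotes constants which do not depend on $d$, and all bounds are for sufficiently large $d$. Define

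$$\psi^s_\theta(x)=\prod_i\Big(1-e^{-\theta/w_i(x_i)}\mathbf 1_{w_i(x_i)>s}\Big),\qquad\Psi^s_\theta=\frac{\psi^s_\theta}{\mathbf E\,\psi^s_\theta(\hat Z)},\qquad\Psi=\Psi^0_t.$$

**Lemma 6.** *(a) For each $\gamma\in(0,1)$, $H_{\lceil\gamma n\rceil}$ is bounded as $d\to\infty$.*

*(b) If $t/2\le\theta\le t$ and $0\le s\le t$, then $\Psi^s_\theta\le A$. Also $\Psi^s_\theta-\Psi$ has norm at most $A(t-\theta+s)/t$ in both $L^1(\Pi)$ and $L^1(\hat\Pi)$.*

*(c) If $T=T^{ut}$ with $u\in(0,1)$ fixed, then $\|\Pi^T-\hat\Pi^T\|\to0$.*

**Proof.** (a) By (A4), $s^*(v)\le\max(s_0,\,t(L/v)^{1/\rho})$ for $v\ge L$. For large fixed $v$, the sum in (6) is therefore at most $A\log d+Atv^{-1/\rho}$. Choose $v$ so large that (6) holds with $m=\lceil\gamma n\rceil$.

(b) Integrating by parts and using (A4),

$$\sum_i\mathbf E\,e^{-t/4w_i(Z_i)}\le d\,e^{-t/4}+\frac L4\int_0^\infty\max(1,\xi^\rho)\,e^{-\xi/4}\,d\xi\le A.$$

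The individual terms tend to zero uniformly, by (A3). So the normalising constants $\mathbf E\,\psi^s_\theta(\hat Z)$ are bounded away from zero. Comparing the products factor by factor gives

$$|\psi^s_\theta-\psi^0_t|\le\frac{2(t-\theta+s)}t\sum_ie^{-t/4w_i}.$$

The right side has the same mean under $\Pi$ and $\hat\Pi$, and the claim follows.

(c) Let $s=ut$. Replacing one coordinate at a time and using convexity,

$$\|\Pi^T-\hat\Pi^T\|\le\sum_i\mathbf E\,\|\mathcal L(T_i\,|\,T_{-i})-\mathcal L(T_i)\|.$$

On $\{w_i>s\}$, the density of $\mathcal L(T_i\,|\,T_{-i})$ with respect to $\Pi_i$ is $\mathbf E[h_i(y,Z)\,|\,T_{-i}]$. By (8), the sum is at most $N(s)e(s)$, which tends to zero. ∎

Now fix $u\in(0,1)$, and let $s=ut$ and $T=T^s$. We compare the evolution of $T$ with the following kernel $\hat P$, which has no interactions. Choose $i$ uniformly. If $T_i=*$, change it to $y$ with probability $Q_i(dy)\mathbf 1_{w_i(y)>s}$. If $T_i=y$, change it to $*$ with probability $1/w_i(y)$. Let $\nu_l$ be the law of this chain after $l$ steps, started with no trapped coordinates.

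**Lemma 7.** $\ \max_{m_0\le m\le n}\|\mu_m^T-\nu_{m-m_0}\|\to0$.

**Proof.** In this proof, constants may depend on $u$. We have $N:=N(s)\le A$ and $ds=un$. By (5), $\mathbf E_{\mu_m}|S|^2\le A$. A trap is proposed by time $m_0$ with probability $O(m_0/n)$, so $\|\mu_{m_0}^T-\nu_0\|\to0$. It therefore suffices to show that

$$\sum_{m=m_0}^{n-1}\|\mu_{m+1}^T-\mu_m^T\hat P\|\to0. \tag{9}$$

*Step 1: the rates of entering and leaving a trap.* Suppose first that $w_i(x_i)\le s/B^4$. Then (3) gives $k_i(x,y)=q_i(y)g_i(y,x)$ whenever $w_i(y)>s$. The event $w_i(x_i)>s/B^4$ has $\mu_m$-probability at most $\kappa p(s/B^4)$. On that event, a trap is proposed with probability at most $Bp_i(s)/s$; this includes all moves from one trap to another.

Suppose next that $i$ is trapped. Then the second term attains the minimum in (3) whenever $w_i(y)\le s/B^4$. So $P_i$ changes $T_i$ to $*$ with probability

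$$\frac{\tilde g_i(x_i,x)}{w_i(x_i)h_i(x_i,x)},\qquad\text{where}\quad\tilde g_i(y,x)=\mathbf E[g_i(y,Z)\,|\,Z_{-i}=x_{-i}],$$

up to an error of at most $B^3p(s/B^4)/s$.

It follows that for any function $F$ of $T$ with values in $[0,1]$,

$$\Big|\mu_{m+1}^T(F)-\mu_m^T\hat P(F)-\frac1d\,\mathbf E_{\mu_m}V_F\Big|\le\frac An\,p(s/B^4), \tag{10}$$

where

$$\begin{aligned}V_F(x)={}&\sum_{i\notin S}\int_{w_i>s}\big(g_i(y,x)-1\big)\big(F(T_{-i},y)-F(T)\big)\,Q_i(dy)\\&+\sum_{i\in S}\Big(\frac{\tilde g_i(x_i,x)}{h_i(x_i,x)}-1\Big)\frac{F(T_{-i},*)-F(T)}{w_i(x_i)}.\end{aligned}$$

Note that $|V_F|\le B^2(N+|S|)/s$.

*Step 2: local equilibrium.* Let $s'=\sqrt t$ and $T'=T^{s'}$. For large $d$, $T$ is a function of $T'$. Put $\bar V_F=\mathbf E_\Pi[V_F\,|\,T']$. By Pinsker's inequality conditionally on $T'$, and Cauchy–Schwarz,

$$|\mathbf E_{\mu_m}(V_F-\bar V_F)|\le\frac As\,\min\big(1,H_m(s')\big)^{1/2}. \tag{11}$$

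*Step 3: the averaged rates.* Let $\bar g_i(y)$ and $\bar h_i(y)$ be the conditional expectations of $g_i(y,Z)$ and $h_i(y,Z)$ given $T'_{-i}$. Conditioning additionally on $Z_i=y$ multiplies the density of $Z_{-i}$ by $h_i(y,\cdot)/\bar h_i(y)$. So for $i\in S$, the conditional expectation of $\tilde g_i/h_i$ given $T'$ is $\bar g_i(x_i)/\bar h_i(x_i)$. Hence $|\bar V_F|\le\Xi/s$, where

$$\Xi=\sum_i\int_{w_i>s}\big|\mathbf E[g_i(y,Z)\,|\,T']-1\big|\,\Pi_i(dy)+\sum_{i\in S}\Big|\frac{\bar g_i(x_i)}{\bar h_i(x_i)}-1\Big|.$$

This does not depend on $F$, and $\Xi\le B^2(N+|S|)$. Given $T'_{-i}$, the law of $Z_i$ is $\bar h_i(y)\Pi_i(dy)$. So (8) gives

$$\mathbf E_\Pi\Xi\le Ne(s')+\sum_i\int_{w_i>s}\mathbf E|\bar g_i(y)-\bar h_i(y)|\,\Pi_i(dy)\le3Ne(s')\to0.$$

*Step 4: summation.* Combining (10), (11) and Step 3,

$$\|\mu_{m+1}^T-\mu_m^T\hat P\|\le\frac An\Big[p(s/B^4)+\min\big(1,H_m(s')\big)^{1/2}+\mathbf E_{\mu_m}\Xi\Big].$$

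The bracket is bounded. So for any $\gamma\in(0,1)$, the terms of (9) with $m<\gamma n$ contribute at most $A\gamma$, with $A$ not depending on $\gamma$.

For $m\ge\gamma n$, we treat the three terms in turn. The first tends to zero by (A3). For the second, Lemmas 3 and 6(a) give

$$\sum_{m\ge\gamma n}H_m(s')\le bCs'd\,H_{\lceil\gamma n\rceil}=o(n),$$

so its total contribution tends to zero by Cauchy–Schwarz. For the third, recall that $\mu_m(G)\le(H_m+\log2)/\log(1/\Pi(G))$ for any event $G$. Since $H_m$ is bounded and $\Xi\to0$ in $\Pi$-probability, $\Xi\to0$ in $\mu_m$-probability, uniformly over $m\ge\gamma n$. Its second moments are bounded, so $\mathbf E_{\mu_m}\Xi\to0$ uniformly as well.

Letting $\gamma\to0$ proves (9). ∎

Write $f_m=d\mu_m/d\Pi$.

**Lemma 8.** *For fixed $u\in(0,1)$ and $s=ut$, $\ \max_{n/2\le m\le n}\big\|\,\mathbf E_\Pi[f_m\,|\,T^s]-\Psi^s_{m/d}\big\|_1\to0$.*

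**Proof.** By induction on $l$, the law of $T_i$ under $\nu_l$ is at most $w_iQ_i=\Pi_i$ on $\{w_i>s\}$. So each step of the $\hat P$-chain changes the state with probability at most $2N(s)/(ds)=O(1/n)$. We may therefore replace $m-m_0$ steps by a Poisson($m$) number of steps, at a cost of $O((m_0+\sqrt n)/n)=o(1)$.

The coordinates are then independent continuous-time chains, observed at time $\theta=m/d$. For $w_i(y)>s$,

$$\mathbf P[T_i(\theta)\in dy]=Q_i(dy)\int_0^\theta\mathbf P[T_i(v)=*]\,e^{-(\theta-v)/w_i(y)}\,dv.$$

Since $1-p_i(s)\le\mathbf P[T_i(v)=*]\le1$, this equals $(1-e^{-\theta/w_i(y)})\Pi_i(dy)$ times a factor in $[1-p_i(s),1]$. The $i^{\rm th}$ marginal of the product measure $\Psi^s_\theta\hat\Pi^T$ has the same form, with a factor in $[1,1+2p_i(s)]$. So the two product measures are within $3\sum_ip_i(s)^2\le3p(s)N(s)\to0$ of each other.

By Lemma 7, $\|\mu_m^T-\Psi^s_\theta\hat\Pi^T\|\to0$ uniformly in $m$. By Lemma 6(b) and (c), we may replace $\hat\Pi^T$ by $\Pi^T$. ∎

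We can now prove our main result. By the *decoupled sampler* we mean the sampler with target $\hat\Pi$ and fixed proposals $Q_i$, also started at $x^0$.

**Theorem 9.** *Assume (A1), (A2) and (1), with constants not depending on $d$, together with (A3) and (A4). Let $\Pi^{(t)}$ be the probability distribution proportional to $\prod_i(1-e^{-t/w_i(x_i)})\,\Pi(dx)$. Then as $d\to\infty$,*

$$\|P^n(x^0,\cdot)-\Pi^{(t)}\|\to0, \tag{12}$$

*and*

$$\|P^n(x^0,\cdot)-\Pi\|=\mathbf E\big[(1-\Psi(\hat Z))^+\big]+o(1)\ \le\ \sum_i\mathbf E\,e^{-t/w_i(Z_i)}+o(1). \tag{13}$$

*In particular, the distances to stationarity of the sampler and of the decoupled sampler differ by $o(1)$.*

**Proof.** Fix $u,v,\epsilon\in(0,1/2)$. The constants $A$ below do not depend on these three numbers. By Lemmas 3 and 6(a),

$$\sum_{m\ge n/2}H_m(ut)\le Aun.$$

So there is $m\in[(1-\epsilon)n,\,n]$ with $H_m(ut)\le Au/\epsilon$. Pinsker's inequality gives $\|f_m-\mathbf E_\Pi[f_m\,|\,T^{ut}]\|_1\le A\sqrt{u/\epsilon}$. By Lemmas 8 and 6(b),

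$$\|f_m-\Psi\|_1\le A\big(\sqrt{u/\epsilon}+\epsilon+u\big)+o(1).$$

It remains to pass from time $m$ to time $n$. By reversibility $f_n=P^{n-m}f_m$, and $P$ is a contraction on $L^1(\Pi)$. The function $\Psi^{vt}_t$ is bounded, depends only on $T^{vt}$, and is within $Av$ of $\Psi$. By (4), a step of the stationary chain changes $T^{vt}$ with probability at most $2B^2N(vt)/(vn)$. Therefore

$$\|P^{n-m}\Psi-\Psi\|_1\le A\big(v+\epsilon v^{-1-\rho}\big).$$

Add the last two bounds, and let $d\to\infty$, then $u\to0$, then $\epsilon\to0$, and then $v\to0$. This gives $\|f_n-\Psi\|_1\to0$. Since $\|\mu_n-P^n(x^0,\cdot)\|\le1/d$, (12) follows.

It also follows that the distance to stationarity is $\mathbf E[(1-\Psi(Z))^+]+o(1)$. By Lemma 6(b), replacing $\Psi$ by $\Psi^{vt}_t$ changes this expectation by at most $Av$, under either $\Pi$ or $\hat\Pi$. By Lemma 6(c), the two expectations for $\Psi^{vt}_t$ differ by $o(1)$. This proves the equality in (13).

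For the inequality, let $z=\mathbf E\,\psi^0_t(\hat Z)$. Then $\Psi\le1/z$ and $\mathbf E\,\Psi(\hat Z)=1$, so

$$\mathbf E[(1-\Psi(\hat Z))^+]=\mathbf E[(\Psi(\hat Z)-1)^+]\le1-z\le\sum_i\mathbf E\,e^{-t/w_i(Z_i)}.$$

Finally, the decoupled sampler has the same weights, and satisfies (A1) and (A2) with $J=0$ and $C=1$. So (13) applies to it as well. ∎

**Remark.** Corollary 7 of Roberts and Rosenthal (2011) bounds the distance to stationarity of a single independence sampler by the probability that a stationary copy has not yet moved. For large $w_i$, that probability after $t$ updates is approximately $\mathbf E\,e^{-t/w_i(Z_i)}$. So (13) says that asymptotically their bounds for the marginals can simply be added, with no extra factor for dependence.

To make (13) explicit, fix $r>0$. Let $\eta$ be a Poisson process on $(0,\infty)$ with intensity $\Lambda(du)=ru^{-r-1}du$. For $\tau>0$ put

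$$\lambda_\tau=\int e^{-\tau/u}\Lambda(du)=\Gamma(1+r)\,\tau^{-r},\qquad L_\tau(\eta)=e^{\lambda_\tau}\prod_{u\in\eta}\big(1-e^{-\tau/u}\big),\qquad F_r(\tau)=\mathbf E[(1-L_\tau)^+].$$

**Corollary 10.** *Assume (A1), (A2) and (1), with constants not depending on $d$, together with (A3). Suppose that (A4) holds with $t$ replaced by a sequence $s_d$, and that $N(us_d)\to u^{-r}$ for every $u>0$. Then*

$$\|P^n(x^0,\cdot)-\Pi\|\to F_r(\tau)\qquad\text{whenever}\quad\frac n{d\,s_d}\to\tau\in(0,\infty).$$

*The function $F_r$ is continuous and strictly decreasing from 1 to 0. So the $\epsilon$-convergence time is asymptotic to $F_r^{-1}(\epsilon)\,d\,s_d$ for every $\epsilon\in(0,1)$, and there is no cutoff. For every $a>0$,*

$$e^{-(a/\tau)^r}\Big[\exp\Big(\tau^{-r}\int_0^arv^{r-1}e^{-v}dv\Big)-1\Big]\le F_r(\tau)\le1-e^{-\lambda_\tau}. \tag{14}$$

**Proof.** Condition (A4) holds for $t\sim\tau s_d$, with a different $L$. The variables $w_i(\hat Z_i)/s_d$ are independent and uniformly negligible. So for each $v>0$, those exceeding $v$ converge in distribution to $\eta\cap(v,\infty)$. Thus the bounded variable $\psi_t^{vs_d}(\hat Z)$ converges in distribution, and its mean converges. Lemma 6(b) allows us to let $v\to0$, so $\Psi(\hat Z)$ converges in distribution to $L_\tau$. The limit then follows from (13).

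Since $\mathbf EL_\tau=1$, we have $F_r(\tau)=\mathbf E[(L_\tau-1)^+]$. The upper bound in (14) follows from $L_\tau\le e^{\lambda_\tau}$. The lower bound is the expectation of $L_\tau-1$ on the event that $\eta$ has no point above $\tau/a$. These bounds show that $F_r(\infty)=0$ and, taking $a$ to be a large multiple of $\tau$, that $F_r(0+)=1$. Continuity holds because $L_\tau$ is continuous in $L^1$.

For strict monotonicity, fix $\tau'>0$. Form $\eta'$ by keeping each point $u$ of $\eta$ with probability $e^{-\tau'/u}$, and adding an independent Poisson process of intensity $(1-e^{-\tau'/u})\Lambda(du)$. Then $\eta'$ has the same law as $\eta$, and $\mathbf E[L_\tau(\eta')\,|\,\eta]=L_{\tau+\tau'}(\eta)$. So Jensen's inequality gives $F_r(\tau+\tau')\le F_r(\tau)$. Whatever $\eta$ is, adding a sufficiently large point makes $L_\tau(\eta')<1$, and this has positive conditional probability. Also $\mathbf P[L_\tau>1]>0$, since $\mathbf EL_\tau=1$. Hence the inequality is strict.

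The statement about convergence times follows because the distance to stationarity is non-increasing in $n$. ∎

**Remark.** Suppose all the $w_i(Z_i)$ have the same law, not depending on $d$, whose tail $p$ is regularly varying with index $-r$. Then the conditions on the weights in Corollary 10 hold whenever $d\,p(s_d)\to1$. This follows from Potter's bounds (Bingham et al., 1987, Theorem 1.5.6), which give $p(s)/p(s_d)\le A(s_d/s)^{r+1}$ for $1\le s\le s_d$.

## 5. Example #1: Ising-Type Interactions.

Let $\phi_i:\mathcal X_i\to[-1,1]$, let $f_i$ be positive probability densities, and consider

$$\pi(x)\propto\exp\Big(\tfrac12\,\phi(x)^{\mathsf T}M\,\phi(x)\Big)\prod_if_i(x_i),\qquad\phi(x)=(\phi_i(x_i))_{i\le d}. \tag{15}$$

We assume that $M$ is positive semi-definite with largest eigenvalue at most $\beta<1$, and that $\max_i\sum_{j\ne i}|M_{ij}|$ is bounded in $d$.

This includes mean-field interactions $M_{ij}=\beta/d$ throughout the high-temperature range $\beta<1$. Since the diagonal of $M$ can be absorbed into the $f_i$, it includes nearest-neighbour couplings of strength less than $1/(2\Delta)$ on any graph of maximum degree $\Delta$. Taking $x_i$ to be a hidden label together with a random effect, and putting the likelihood into $f_i$, gives posteriors for spatial mixture models with such Ising priors.

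With fixed proposals, (A1) holds with $J_{ij}=4|M_{ij}|$ for $i\ne j$. The next result verifies (A2). For $\pm1$ spins the inequality is known (Anari et al., 2022; Chen and Eldan, 2022). We include a proof for general coordinates, using the decomposition of Bauerschmidt and Bodineau (2019).

**Proposition 11.** *The target (15) satisfies (A2) with $C=1/(1-\beta)$.*

**Proof.** Fixing or restricting coordinates only replaces the measures $f_i(y)\,dy$ by other probability measures. So it suffices to prove approximate tensorisation for (15) with arbitrary single-coordinate measures.

Let $\xi$ be $M^{1/2}\phi(Z)$ plus an independent standard normal vector. Given $\xi$, the coordinates of $Z$ are independent. The negative log-density of $\xi$ has Hessian $I-M^{1/2}\mathrm{Cov}(\phi\,|\,\xi)M^{1/2}\ge(1-\beta)I$.

Write $\mathrm{Ent}\,f=\mathbf Ef\log f-\mathbf Ef\log\mathbf Ef$. For a density $f$ of finite entropy, let $G(\xi)=\mathbf E[f\,|\,\xi]$. The logarithmic Sobolev inequality of Bakry and Émery (1985) for strongly log-concave densities gives

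$$\mathrm{Ent}\,G\le\frac1{2(1-\beta)}\,\mathbf E\frac{|\nabla G|^2}G,\qquad\text{where}\quad\nabla G=M^{1/2}\,\mathrm{Cov}(f,\phi\,|\,\xi).$$

By Hoeffding's lemma and the variational formula for entropy, $|\mathrm{Cov}(f,\phi\,|\,\xi)|^2\le2G\,\mathrm{Ent}(f\,|\,\xi)$. Hence

$$\mathrm{Ent}\,f=\mathrm{Ent}\,G+\mathbf E\,\mathrm{Ent}(f\,|\,\xi)\le\frac1{1-\beta}\,\mathbf E\,\mathrm{Ent}(f\,|\,\xi).$$

Entropy tensorises for product measures, and further conditioning reduces its mean. So

$$\mathbf E\,\mathrm{Ent}(f\,|\,\xi)\le\sum_i\mathbf E\,\mathrm{Ent}(f\,|\,\xi,Z_{-i})\le\sum_i\mathbf E\,\mathrm{Ent}(f\,|\,Z_{-i}),$$

as required. ∎

For the next two examples, we take all $f_i$ equal to one density $f$, and let $\phi_i=\pm1$ according as $x_i$ is above or below its median. The law of $\phi(Z)$ is invariant under a global change of sign. So every marginal of $\Pi$ is exactly $f$, whatever $M$ is. We shall also use the following values, obtained from (14) with $a=5$.

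**Bounds on $F_r^{-1}(0.01)$:**

| $r$ | lower bound | upper bound |
|---|---|---|
| $1$ | $94$ | $100$ |
| $1/3$ | $6.4\times10^5$ | $7.1\times10^5$ |
| $1/4$ | $6.0\times10^7$ | $6.65\times10^7$ |

## 6. Example #2: Exponential Marginals.

Let $f(y)=e^{-y}$ on $[0,\infty)$, let $q_i(y)=ke^{-ky}$ with $k>1$, and start at the origin. Then $w_i(y)=e^{(k-1)y}/k$, so $p(s)=(ks)^{-1/(k-1)}$ for $s\ge1/k$. Corollary 10 applies with $r=1/(k-1)$ and $s_d=d^{k-1}/k$. The $\epsilon$-convergence time is therefore asymptotic to

$$k^{-1}F_r^{-1}(\epsilon)\,d^k.$$

By the table, for all large $d$, the 0.01-convergence time is between $47\,d^2$ and $50\,d^2$ when $k=2$. It is between $1.2\times10^7\,d^5$ and $1.33\times10^7\,d^5$ when $k=5$. The ratios of upper to lower bound are about 1.06 and 1.11. The remaining gap comes only from using (14) rather than evaluating $F_r$.

## 7. Example #3: Normal Marginals.

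Let $f$ be the standard normal density, let $Q_i=N(0,\sigma^2)$ with $0<\sigma<1$, and start at the origin. With $r=\sigma^2/(1-\sigma^2)$, we have $w_i(y)=\sigma e^{y^2/2r}$. The normal tail estimate gives $p(s)\sim(s/\sigma)^{-r}(\pi r\log s)^{-1/2}$, where $\pi$ now denotes the usual constant. So the $\epsilon$-convergence time is asymptotic to

$$\sigma\,F_r^{-1}(\epsilon)\;d^{1/\sigma^2}\,(\pi\log d)^{-1/(2r)}. \tag{16}$$

For $\sigma=0.5$, $\epsilon=0.01$ and large $d$, it is between $320{,}000$ and $355{,}000$ times $d^4(\pi\log d)^{-3/2}$.

**Remark.** Some restriction like (A1) on dependence in the tails is necessary. Keep the same marginals, proposals and starting point, but let $\Pi$ consist of $d/2$ independent bivariate normal pairs with correlation $\varrho\in(0,1)$. The exact Gibbs sampler for this target converges rapidly.

Fix $c\in(0,1)$ and let $R^2=c(1+\varrho)\log d$. Under $\Pi$, a given pair has both coordinates above $R$ with probability $d^{-c+o(1)}$. So with high probability some pair does. On the other hand, the probability that some pair receives proposals above $R$ in both coordinates within $td$ iterations is at most $d\,t^2e^{-R^2/\sigma^2}$.

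Taking $c$ close to 1, the distance to stationarity tends to 1 at $t=d^\gamma$, for every $\gamma<\frac12((1+\varrho)/\sigma^2-1)$. If $\sigma^2>1-\varrho$, then this threshold exceeds $1/\sigma^2-1$. So even the exponent in (16) fails.

## 8. Discussion.

We have found the asymptotic law, and the exact convergence curve, of random-scan component-wise independence samplers with unbounded weights. The results hold for targets with bounded interactions and a dimension-free entropy inequality, when the weight tails are of polynomial type. Several features seem worth noting:

- The answer requires only the tails of one-dimensional marginals, rather than expectations under the full target.
- Lack of geometric ergodicity has a precise cost in high dimensions. A one-dimensional weight tail of order $s^{-r}$ gives a convergence time of order $d^{1+1/r}$.
- Dependence does not affect even the leading constant. The last coordinates to converge are so slow that their environments average out, and reversibility then forces their rate of escape to be the reciprocal of the marginal weight.
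- Letting the proposals depend on the current state, within the limits of (A1), has no first-order effect except through their stationary averages.

Our results also have limitations. Theorem 9 is asymptotic, and the constants in Theorem 4 are not intended to be numerically sharp. For unbounded weights with lighter than polynomial tails, such as lognormal weights, Theorem 4 still applies, but we have not determined the leading constant. We have not treated deterministic scans. Finally, the remark in Section 7 shows that with unbounded interactions, groups of trapped coordinates can dominate. It would be interesting to know what replaces the marginal weights in that case.
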